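\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\u{{\bf u}}
\def\h{{\bf h}}
\def\p{{\bf p}}
\def\q{{\bf q}}
\def\m{{\bf m}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\tE{\widetilde{\mathbb E}}
\def\cU{{\mathcal U}}
\def\cG{{\mathcal G}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\par\nopagebreak\smallskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Stationarized fully lifted blirp interpolation -- a \emph{single} integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We revisit the large deviation form of the stationarized \emph{fully lifted} interpolation of \emph{bilinearly indexed random processes} (blirps), due to Stojnic \cite{Sto25b}. Its core is a formula for the derivatives of the interpolating function with respect to the lifting parameters $\p$ and $\q$. We obtain this formula, on every level of lifting, from one Gaussian integration by parts. The idea is to treat the three finite sums in the interpolating function exactly like its Gaussian expectations. All weights then multiply into one exponential, and every derivative is read off from one covariance. The same computation gives the $t$-derivative, which \cite{Sto25b} imports from \cite{Sto25a}. The stationarization theorem and its two corollaries thereby receive self-contained proofs, with an explicit remainder in every dimension.

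\vspace*{0.25in} \noindent {\bf Index Terms: Random processes; Gaussian interpolation; lifting; stationarization; large deviations}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Many random optimization problems are analyzed by comparing a Gaussian process with a simpler one. The classical tools are the inequalities of Slepian and Gordon \cite{Slep62,Gordon85}. For spin glasses, sharp answers require the hierarchical interpolation of Guerra \cite{Guerra03}, on which Talagrand built his proof of the Parisi formula \cite{Tal06}. Stojnic developed a hierarchical, or \emph{fully lifted}, interpolation for blirps in \cite{Sto23a} and a stationarized version of it in \cite{Sto23b}. In \cite{Sto25a,Sto25b} he inserted an extra sum and an extra exponent into the hierarchy, in order to reach atypical features such as the local entropy of \cite{Bald15}.

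The argument of \cite{Sto25b} has three parts. Its Theorem 1, whose proof fills most of that paper, gives the $\p,\q$-derivatives of the interpolating function. Its Theorem 2, quoted from \cite{Sto25a}, gives the $t$-derivative. Its Theorem 3 combines the two along a stationary path on which the overlaps are assumed to concentrate. The derivatives are found term by term. Six terms are evaluated on the first level, three sequences of terms are related on the $r$-th level using identities from \cite{Sto25a}, and the derivatives in $\p_1,\q_1$ need a further calculation. Most of the resulting expressions cancel. Here all three theorems follow from the single line (\ref{eq:ibp}), and the canceling expressions are never computed.

The mechanism comes from spin glass theory. The recursion, its tilted weights, and the pairs of replicas that branch at a given depth are Guerra's \cite{Guerra03}. Writing the product of the weights as one exponential before integrating by parts is taken from Talagrand's treatment \cite{Tal06}. In those works, and in the recent finite-step formula of Kusuoka and Nakajima \cite[Lemma A.1]{KN26}, there is one finite sum and it sits inside all the expectations. Bosch \cite[Proposition 4.1]{Bosch26} handles two nested sums inside one expectation by differentiating each Gibbs weight; his identity is a three-layer case of Proposition \ref{prop:main} below. Ruelle cascades shorten Guerra's computation \cite{PT07}, but they need positive ordered exponents, and identifying the replica measures takes additional work. For multi-species models, Boursier and Mourrat \cite[Theorem 4.1]{BM26} derive related identities with It\^o calculus. The function studied in \cite{Sto25b} has unordered exponents of either sign and a sum placed \emph{between} two expectations, so these statements do not cover it.

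Our contribution is to make the sums steps of the same recursion as the expectations. The Gibbs weights then join Talagrand's exponential and no longer have to be differentiated separately. The proof needs no quotient rule, second derivative, cascade, or stochastic calculus, and no separate argument for the first level. From outside it uses only Gaussian integration by parts and elementary calculus.

Section \ref{sec:gen} differentiates a generic nested average. Section \ref{sec:pq} specializes the result to the $\p,\q$-derivatives, and Section \ref{sec:stat} treats the stationarization. Theorems and corollaries carry the same numbers as in \cite{Sto25b}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivatives of nested averages -- generic layers}
\label{sec:gen}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider variables $z_1,\dots,z_J$, called \emph{layers} and listed from the innermost to the outermost. Each $z_j$ ranges either over a finite set with counting measure $\mu_j$, or over a Euclidean space with standard Gaussian measure $\mu_j$. Let $\cG$ be the set of Gaussian layers, assume $J\in\cG$, and write $\sigma=(z_j)_{j\notin\cG}$ and $g=(z_j)_{j\in\cG}$. Take nonzero reals $\theta_1,\dots,\theta_{J-1}$ and set $\theta_0=\theta_J=0$. Given scalars $f_0(\sigma)$ and vectors $v_\alpha(\sigma)$, $\alpha\in\cG$, define
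\begin{equation}\label{eq:rec}
F_0=f_0(\sigma)+\sum_{\alpha\in\cG}v_\alpha(\sigma)^Tz_\alpha,\qquad
F_j=\frac{1}{\theta_j}\log\int e^{\theta_jF_{j-1}}d\mu_j\quad(0<j<J),\qquad
F_J=\int F_{J-1}\,d\mu_J.
\end{equation}
Thus $F_j$ is a function of $z_{j+1},\dots,z_J$, and $F_J$ is a number.

For $1\le j\le J$, the weight $W_j=e^{\theta_j(F_{j-1}-F_j)}$ depends on $z_j,\dots,z_J$ and satisfies $\int W_jd\mu_j=1$. We can therefore draw $z_J,z_{J-1},\dots,z_1$ in this order, with $W_j$ as the conditional density of $z_j$. After summation by parts, the joint density with respect to $\mu=\mu_1\otimes\dots\otimes\mu_J$ is
\begin{equation}\label{eq:W}
W=W_1\cdots W_J=\exp\Bigg(\sum_{j=0}^{J-1}(\theta_{j+1}-\theta_j)F_j\Bigg).
\end{equation}
Let $\tE$ be the expectation under this law. The conditional expectation given $z_{j+1},\dots,z_J$ is $\tE_j=\int(\cdot)\,W_1\cdots W_j\,d\mu_1\cdots d\mu_j$. In particular, $\tE_0$ is the identity and $\tE_J=\tE$.

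For $0\le j<J$, form a second sample $z'$ by keeping $z_{j+1},\dots,z_J$ and drawing the layers $j,\dots,1$ afresh by the same rule. Let $\langle\cdot\rangle_j$ be the expectation over the resulting pair $(\sigma,\sigma')$. The two samples are conditionally independent and identically distributed. Hence $\langle\cdot\rangle_j$ is symmetric in $\sigma$ and $\sigma'$, and for vector valued functions $a,b$,
\begin{equation}\label{eq:pair}
\langle a(\sigma)^Tb(\sigma')\rangle_j=\tE\big[a^T\,\tE_jb\big].
\end{equation}
The covariance carried by the layers that the two samples share is
\begin{equation}\label{eq:Q}
Q_j(\sigma,\sigma')=\sum_{\alpha\in\cG,\ \alpha>j}v_\alpha(\sigma)^Tv_\alpha(\sigma').
\end{equation}

\subsection{Computing $\frac{dF_J}{d\tau}$ -- generic layers}
\label{sec:comp}

Let the vectors $v=(v_\alpha(\sigma))$ be differentiable functions of a real parameter $\tau$. A dot denotes $d/d\tau$.

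\step{Checking integrability}

Each $F_j$ is continuously differentiable in $(v,\theta,g)$. Moreover, $|F_j|\le L(1+\|g\|_2)$ and the first partial derivatives of $F_j$ are bounded by $e^{L(1+\|g\|_2)}$, with $L$ locally uniform in $(v,\theta)$. This is clear for $F_0$. It passes from $F_{j-1}$ to $F_j$, with a larger $L$, by (\ref{eq:rec}) and dominated convergence, because $e^{L\|z\|_2}$ has a finite Gaussian integral for every $L$. These bounds justify the differentiations and the integration by parts below. They also show that the averages $\langle\cdot\rangle_j$ are continuous in $(v,\theta)$.

\step{Determining the first derivatives}

Let $\partial$ be a derivative in $\tau$ or in a Gaussian layer $z_\alpha$ with $\alpha>j$. Then (\ref{eq:rec}) gives $\partial F_j=\int W_j\,\partial F_{j-1}\,d\mu_j$, and by iteration $\partial F_j=\tE_j\,\partial F_0$. Consequently,
\begin{equation}\label{eq:first}
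\dot F_J=\sum_{\alpha\in\cG}\tE\big[\dot v_\alpha^Tz_\alpha\big],\qquad\qquad
\nabla_{z_\alpha}F_j=\begin{cases}\tE_jv_\alpha, & j<\alpha,\\ 0, & j\ge\alpha.\end{cases}
\end{equation}

\step{Integrating by parts}

Under the product measure $\mu$, the layer $z_\alpha$ is standard Gaussian, and $\dot v_\alpha(\sigma)$ does not involve it. Integration by parts in $z_\alpha$, followed by (\ref{eq:W}), (\ref{eq:first}), and (\ref{eq:pair}), gives
\begin{equation}\label{eq:ibp}
\tE\big[\dot v_\alpha^Tz_\alpha\big]
=\int\dot v_\alpha^T\nabla_{z_\alpha}W\,d\mu
=\sum_{j<\alpha}(\theta_{j+1}-\theta_j)\,\tE\big[\dot v_\alpha^T\,\tE_jv_\alpha\big]
=\sum_{j<\alpha}(\theta_{j+1}-\theta_j)\,\langle\dot v_\alpha(\sigma)^Tv_\alpha(\sigma')\rangle_j.
\end{equation}

\subsection{Collecting the terms -- generic layers}

Adding up the Gaussian layers yields the identity on which the rest of the paper depends.

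\begin{proposition}\label{prop:main}
For any arrangement of finite and Gaussian layers as above, and any nonzero $\theta_1,\dots,\theta_{J-1}$,
\begin{equation}\label{eq:main}
\frac{dF_J}{d\tau}=\frac12\sum_{j=0}^{J-1}(\theta_{j+1}-\theta_j)\left\langle\frac{dQ_j}{d\tau}\right\rangle_j.
\end{equation}
\end{proposition}
\begin{proof}
Insert (\ref{eq:ibp}) into (\ref{eq:first}) and exchange the sums over $\alpha$ and $j$. By (\ref{eq:Q}) and the symmetry of $\langle\cdot\rangle_j$, we have $\sum_{\alpha\in\cG,\,\alpha>j}\langle\dot v_\alpha(\sigma)^Tv_\alpha(\sigma')\rangle_j=\frac12\langle\dot Q_j\rangle_j$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$\p,\q$-derivatives -- all levels of lifting}
\label{sec:pq}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now turn to the setting of \cite{Sto25b}. Fix vectors $\x^{(i)},\bar\x^{(i)}\in\mR^n$ and $\y^{(i)}\in\mR^m$ and functions $f_{\bar\x^{(i)}}:\mR^n\to\mR$, for $1\le i\le l$. Fix also reals $\beta\ge0$, $p>0$, $s\ne0$, and a level $r\ge1$. The \emph{admissible} parameters are $t\in[0,1]$ and
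\[
\p_0\ge\dots\ge\p_{r+1}=0,\qquad \q_0\ge\dots\ge\q_{r+1}=0,\qquad \m_0=1,\quad \m_1,\dots,\m_r\ne0,\quad \m_{r+1}=0.
\]
For $1\le k\le r+1$ put $a_k=\sqrt{\p_{k-1}\q_{k-1}-\p_k\q_k}$, $b_k=\sqrt{\p_{k-1}-\p_k}$, and $c_k=\sqrt{\q_{k-1}-\q_k}$. All entries of $G\in\mR^{m\times n}$ and of $\cU_k=(u^{(4,k)},\u^{(2,k)},\h^{(k)})\in\mR\times\mR^m\times\mR^n$ are independent standard normals. With $\x=\x^{(i_1)}$ and $\y=\y^{(i_2)}$, the interpolating process is
\begin{align}\label{eq:D}
D^{(i_1,i_2,i_3)}={}&\sqrt t\,\Big(\y^TG\x+\|\x\|_2\|\y\|_2\sum_{k=1}^{r+1}a_ku^{(4,k)}\Big)\nonumber\\
&+\sqrt{1-t}\,\sum_{k=1}^{r+1}\Big(b_k\|\x\|_2\,\y^T\u^{(2,k)}+c_k\|\y\|_2\,\x^T\h^{(k)}\Big)+f_{\bar\x^{(i_3)}}(\x).
\end{align}
Set
\begin{gather*}
A_{i_3}^{(i_1,i_2)}=e^{\beta D^{(i_1,i_2,i_3)}},\qquad
C_{i_3}^{(i_1)}=\sum_{i_2=1}^lA_{i_3}^{(i_1,i_2)},\qquad
Z_{i_3}=\sum_{i_1=1}^l\big(C_{i_3}^{(i_1)}\big)^s,\\
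\zeta_1=\sum_{i_3=1}^l\big(\mE_{\cU_1}Z_{i_3}^{\m_1}\big)^p,\qquad
\zeta_k=\mE_{\cU_k}\zeta_{k-1}^{\m_k/\m_{k-1}}\quad(2\le k\le r).
\end{gather*}
From now on $\mE$ stands for $\mE_{G,\cU_{r+1}}$, and we drop the indices of $A$, $C$, and $Z$ where possible. The interpolating function is
\begin{equation}\label{eq:psi}
\psi(\p,\q,\m,t)=\frac{\mE\log\zeta_r}{p|s|\sqrt n\,\m_r}.
\end{equation}

Its derivatives are expressed in \cite{Sto25b} through the weight $\gamma_0=\frac{C^s}{Z}\frac AC$ and the averaging operators
\[
\Phi_1=\mE_{\cU_1}\frac{Z^{\m_1}}{\mE_{\cU_1}Z^{\m_1}}(\cdot),\qquad
\Phi_*=\sum_{i_3=1}^l\frac{(\mE_{\cU_1}Z^{\m_1})^p}{\zeta_1}(\cdot),\qquad
\Phi_k=\mE_{\cU_k}\frac{\zeta_{k-1}^{\m_k/\m_{k-1}}}{\zeta_k}(\cdot)\quad(2\le k\le r).
\]
Write $\Phi_{a:b}=\Phi_a\Phi_{a-1}\cdots\Phi_b$, which is the identity if $a<b$. Let $\gamma_0'$ be $\gamma_0$ evaluated at a second pair $(i_1',i_2')$. The measures of \cite{Sto25b}, with the third index summed out, are
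\begin{equation}\label{eq:gamma}
\begin{aligned}
\gamma_{01}&=\Phi_{r:2}\Phi_*\Phi_1\gamma_0, && (i_1',i_2')=(i_1,i_2),\\
\gamma_{02}&=\Phi_{r:2}\Phi_*\Phi_1\big(\gamma_0\,A^{(i_1,i_2')}/C^{(i_1)}\big), && i_1'=i_1,\\
\gamma_{1}&=\Phi_{r:2}\Phi_*\Phi_1(\gamma_0\gamma_0'),\\
\gamma_{22}&=\Phi_{r:2}\Phi_*\big((\Phi_1\gamma_0)(\Phi_1\gamma_0')\big),\\
\gamma_{k+1}&=\Phi_{r:k+1}\big((\Phi_{k:2}\Phi_*\Phi_1\gamma_0)(\Phi_{k:2}\Phi_*\Phi_1\gamma_0')\big), && 1\le k\le r.
\end{aligned}
\end{equation}
The measure $\gamma_2$ is also called $\gamma_{21}$ there. (The displayed definition of $\gamma_{02}$ in \cite{Sto25b} repeats the factor $C^s/Z$. Its calculations use that factor once, as we do.) We write $\langle\cdot\rangle_\gamma$ for the average over $(i_1,i_2,i_1',i_2')$ under $\gamma$. With $\x'=\x^{(i_1')}$ and $\y'=\y^{(i_2')}$, everything to be averaged is built from
\[
R_x=\x^T\x',\qquad R_y=\y^T\y',\qquad N_x=\|\x\|_2\|\x'\|_2,\qquad N_y=\|\y\|_2\|\y'\|_2.
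\]

\subsection{Matching layers and measures}

The function $F_0=\beta D^{(i_1,i_2,i_3)}$ is affine in the Gaussian variables. The operations leading from it to (\ref{eq:psi}) are those of (\ref{eq:rec}), with $J=r+4$ and the following layers, where $2\le k\le r$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|cccc|ccc}
$j$ & $z_j$ & $\theta_j$ & $e^{\theta_jF_j}$ & $W_j$ & $\langle\cdot\rangle_j$ & $\theta_{j+1}-\theta_j$ & $k(j)$\\ \hline
$0$ & & $0$ & & & $\mE\langle\cdot\rangle_{\gamma_{01}}$ & $1$ & $0$\\
$1$ & $i_2$ & $1$ & $C$ & $A/C$ & $\mE\langle\cdot\rangle_{\gamma_{02}}$ & $s-1$ & $0$\\
$2$ & $i_1$ & $s$ & $Z$ & $C^s/Z$ & $\mE\langle\cdot\rangle_{\gamma_{1}}$ & $-s(1-\m_1)$ & $0$\\
$3$ & $\cU_1$ & $s\m_1$ & $\mE_{\cU_1}Z^{\m_1}$ & $Z^{\m_1}/\mE_{\cU_1}Z^{\m_1}$ & $\mE\langle\cdot\rangle_{\gamma_{22}}$ & $s\m_1(p-1)$ & $1$\\
$4$ & $i_3$ & $sp\m_1$ & $\zeta_1$ & $(\mE_{\cU_1}Z^{\m_1})^p/\zeta_1$ & $\mE\langle\cdot\rangle_{\gamma_{2}}$ & $-sp(\m_1-\m_2)$ & $1$\\
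$k+3$ & $\cU_k$ & $sp\m_k$ & $\zeta_k$ & $\zeta_{k-1}^{\m_k/\m_{k-1}}/\zeta_k$ & $\mE\langle\cdot\rangle_{\gamma_{k+1}}$ & $-sp(\m_k-\m_{k+1})$ & $k$\\
$r+4$ & $(G,\cU_{r+1})$ & $0$ & & $1$ & & &
\end{tabular}
\end{center}
The column $e^{\theta_jF_j}$ repeats the definitions of $C$, $Z$, and $\zeta_k$. It shows that $\psi=\sign(s)F_J/\sqrt n$. The column $W_j$ shows that $W_1W_2=\gamma_0$, and that integration against $W_3$, $W_4$, $W_{k+3}$, and $W_J$ is $\Phi_1$, $\Phi_*$, $\Phi_k$, and $\mE$, respectively. By its definition, $\langle\cdot\rangle_j$ applies the first $j$ of these averages to each sample separately and the remaining ones to the product. For $j=0,1,\dots,r+3$ this produces the list (\ref{eq:gamma}), in the order displayed, followed by $\mE$.

The last column records that the Gaussian variables shared under $\langle\cdot\rangle_j$ are $G$ and $\cU_{k(j)+1},\dots,\cU_{r+1}$. The sums of $a_{k'}^2$, $b_{k'}^2$, and $c_{k'}^2$ over $k'>k$ telescope to $\p_k\q_k$, $\p_k$, and $\q_k$. Hence (\ref{eq:Q}) and (\ref{eq:D}) give $Q_j=\beta^2K_{k(j)}$, where
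\begin{equation}\label{eq:K}
K_k=t\,(R_xR_y+\p_k\q_kN_xN_y)+(1-t)(\p_kN_xR_y+\q_kR_xN_y).
\end{equation}

\subsection{Collecting the terms -- all levels}

Group the rows of the table by the value of $k(j)$. That is, for $0\le k\le r$ define a signed measure $\nu_k$ by $-s\,\nu_k(\cdot)=\sum_{j:\,k(j)=k}(\theta_{j+1}-\theta_j)\langle\cdot\rangle_j$. For $k\ge1$ this reads
\begin{equation}\label{eq:nu}
\begin{aligned}
\nu_1(\cdot)&=(\m_1-\m_2)\,p\,\mE\langle\cdot\rangle_{\gamma_{21}}-\m_1(p-1)\,\mE\langle\cdot\rangle_{\gamma_{22}},\\
\nu_k(\cdot)&=(\m_k-\m_{k+1})\,p\,\mE\langle\cdot\rangle_{\gamma_{k+1}},\qquad 2\le k\le r.
\end{aligned}
\end{equation}
In the interior of the admissible set, all square roots in (\ref{eq:D}) are positive and hence differentiable. Proposition \ref{prop:main} then says that, for $\tau$ any one of $t,\p_0,\dots,\p_r,\q_0,\dots,\q_r$,
\begin{equation}\label{eq:master}
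\frac{\partial\psi}{\partial\tau}=-\kappa\sum_{k=0}^r\nu_k\left(\frac{\partial K_k}{\partial\tau}\right),\qquad\text{where}\quad\kappa=\frac{\sign(s)s\beta^2}{2\sqrt n}.
\end{equation}

This extends to the boundary. By Section \ref{sec:comp}, $\psi$, its $\m$-derivatives, and the right side of (\ref{eq:master}) are continuous on the whole admissible set. That set is convex once the signs of the $\m_k$ are fixed. Integrating the gradient along interior segments and passing to the limit shows that $\psi$ is continuously differentiable up to the boundary. With boundary derivatives understood in this sense, (\ref{eq:master}) and the chain rule hold at all admissible points.

\begin{theorem}\label{thm:pq}
For every $r\ge1$, all admissible parameters, and $1\le k\le r$,
\[
\frac{\partial\psi}{\partial\p_k}=\frac{\sign(s)s\beta^2}{2\sqrt n}\,\phi^{(k,\p)},\qquad\qquad
\frac{\partial\psi}{\partial\q_k}=\frac{\sign(s)s\beta^2}{2\sqrt n}\,\phi^{(k,\q)},
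\]
where, with $\nu_k$ as in (\ref{eq:nu}),
\begin{equation}\label{eq:phipq}
\begin{aligned}
\phi^{(k,\p)}&=-(1-t)\,\nu_k(N_xR_y)-t\,\q_k\,\nu_k(N_xN_y),\\
\phi^{(k,\q)}&=-(1-t)\,\nu_k(R_xN_y)-t\,\p_k\,\nu_k(N_xN_y).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Among $K_0,\dots,K_r$, only $K_k$ contains $\p_k$ or $\q_k$. By (\ref{eq:K}), its derivatives in these variables are $(1-t)N_xR_y+t\q_kN_xN_y$ and $(1-t)R_xN_y+t\p_kN_xN_y$. Insert them into (\ref{eq:master}).
\end{proof}

Substituting (\ref{eq:nu}) into (\ref{eq:phipq}) gives the four-term expressions ($k=1$) and the two-term expressions ($k\ge2$) of \cite[Theorem 1]{Sto25b}. The case $r=1$ is \cite[Proposition 1]{Sto25b}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stationarization along the interpolating path}
\label{sec:stat}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

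Stationarization also needs the $t$-derivative from \cite{Sto25a}, which is another case of (\ref{eq:master}). Put
\[
X_k=\p_kN_x-R_x,\qquad Y_k=\q_kN_y-R_y,\qquad \omega(1;p)=1,\qquad \omega(k;p)=p\quad(k\ge2).
\]

\begin{theorem}\label{thm:t}
In the setting of Theorem \ref{thm:pq},
\begin{equation}\label{eq:dt}
\frac{\partial\psi}{\partial t}=-\kappa\sum_{k=0}^r\nu_k(X_kY_k)
=\frac{\sign(s)\beta^2}{2\sqrt n}\Bigg(\sum_{k=1}^{r+1}\phi_k+\phi_{22}+\phi_{01}+\phi_{02}\Bigg),
\end{equation}
where
\begin{align*}
\phi_k&=-s(\m_{k-1}-\m_k)\,\omega(k;p)\,\mE\langle X_{k-1}Y_{k-1}\rangle_{\gamma_k}, &
\phi_{22}&=s\m_1(p-1)\,\mE\langle X_1Y_1\rangle_{\gamma_{22}},\\
\phi_{01}&=(1-\p_0)(1-\q_0)\,\mE\langle N_xN_y\rangle_{\gamma_{01}}, &
\phi_{02}&=(1-s)(1-\p_0)\,\mE\langle N_xY_0\rangle_{\gamma_{02}}.
\end{align*}
If $\p_0=1$, then $\phi_{01}=\phi_{02}=0$.
\end{theorem}
\begin{proof}
By (\ref{eq:K}), $\partial K_k/\partial t=X_kY_k$, so the first equality is (\ref{eq:master}). The second lists the rows of the table one at a time. It uses $X_0=(\p_0-1)N_x$ under $\gamma_{01}$ and $\gamma_{02}$, where $\x'=\x$, and $Y_0=(\q_0-1)N_y$ under $\gamma_{01}$, where $\y'=\y$.
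\end{proof}

In \cite{Sto25b}, $\phi_{02}$ is printed with the opposite sign. To test the sign, take $l=1$, unit vectors, and $\p=\q=0$. Then $\psi$ does not depend on $t$, and the bracket in (\ref{eq:dt}) is $-s+1+(s-1)=0$, whereas the opposite sign would give $2-2s$. The difference disappears when $\p_0=1$, as it is along the paths below.

As in \cite{Sto25b}, assume from now on that the $\x^{(i)}$ have a common norm and so do the $\y^{(i)}$. Then $\rho=N_xN_y$ is a constant, and the function to be stationarized is
\begin{equation}\label{eq:psi1}
\psi_1=\psi-\Lambda,\qquad
\Lambda(\p,\q,\m)=\kappa\rho\sum_{k=1}^{r+1}(\p_{k-1}\q_{k-1}-\p_k\q_k)\,\m_k\,\omega(k;p).
\end{equation}
For $1\le k\le r$, (\ref{eq:nu}) gives $\nu_k(1)=\m_k\omega(k;p)-\m_{k+1}\omega(k+1;p)$. The coefficient of $\p_k\q_k$ in $\Lambda$ is therefore $-\kappa\,\nu_k(N_xN_y)$, and Theorem \ref{thm:pq} turns the stationarity equations into
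\begin{equation}\label{eq:stat}
\frac{\partial\psi_1}{\partial\p_k}=(1-t)\kappa\,\nu_k(N_xY_k)=0,\qquad
\frac{\partial\psi_1}{\partial\q_k}=(1-t)\kappa\,\nu_k(N_yX_k)=0,\qquad
\frac{\partial\psi_1}{\partial\m_k}=0,
\end{equation}
for $1\le k\le r$. This is the system of \cite{Sto25b}. A \emph{stationary path} is an admissible solution $\lambda(t)=(\bar\p(t),\bar\q(t),\bar\m(t))$ of (\ref{eq:stat}) with $\bar\p_0=\bar\q_0=1$, continuous on $[0,1]$ and differentiable on $(0,1)$. Differentiability is implicit in \cite{Sto25b}, whose proof differentiates the path.

The \emph{complete sfl LD RDT frame} of \cite{Sto25b} assumes that such a path exists, that $\bar\m_1\to1$, and that for each $t$ and each $1\le k\le r$ one of the following holds along it.
\begin{itemize}
\item[(V)] \emph{Vanishing:} $\nu_k(X_kY_k)=0$. For $k\ge2$ this says $\phi_{k+1}=0$. For $k=1$ it says $\phi_2+\phi_{22}=0$, which is the combination used in the proof in \cite{Sto25b}.
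\item[(C)] \emph{Concentration:} the scaled overlaps $R_x/N_x$ and $R_y/N_y$ concentrate at $\bar\p_k$ and $\bar\q_k$ under $\nu_k$.
\end{itemize}
Since $\nu_1$ may be a signed measure, we take (C) to mean that, as $n\to\infty$, $\nu_k\big(\varphi(X_k/N_x,Y_k/N_y)\big)\to0$ for every continuous $\varphi$ with $\varphi(0,0)=0$. For fixed $p$ and bounded $\bar\m$, this follows from concentration in probability under the measures that appear in (\ref{eq:nu}).

\begin{theorem}\label{thm:stat}
Let $\lambda$ be a stationary path and set $\Psi(t)=\psi_1(\lambda(t),t)$. For every $n$ and $0<t<1$,
\begin{equation}\label{eq:total}
\frac{d\Psi}{dt}=-\kappa\Bigg((1-\bar\m_1)\,\mE\langle X_0Y_0\rangle_{\gamma_1}+\sum_{k=1}^r\nu_k(X_kY_k)\Bigg),
\end{equation}
and
\begin{equation}\label{eq:eps}
\max_{0\le t\le1}|\Psi(t)-\Psi(0)|\le\epsilon_n\triangleq\kappa\int_0^1\Bigg(4\rho\,|1-\bar\m_1|+\sum_{k=1}^r|\nu_k(X_kY_k)|\Bigg)dt.
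\end{equation}
In particular:
\begin{itemize}
\item[(i)] If $\bar\m_1\equiv1$ and {\rm(V)} holds for all $k$ and $t$, then $d\Psi/dt=0$ and $\epsilon_n=0$.
\item[(ii)] Let $n\to\infty$ with $r$ and $p$ fixed, $\rho>0$, and $\bar\m$ uniformly bounded. Suppose that for each $t$ we have $\bar\m_1(t)\to1$ and, for each $k$, {\rm(V)} or {\rm(C)}. Then $d\Psi/dt=o(\kappa\rho)$ for each $t$, and $\epsilon_n=o(\kappa\rho)$.
\end{itemize}
Whenever $\epsilon_n\to0$, and thus in case (i) and in case (ii) with $\kappa\rho$ bounded, we have for all $t\in[0,1]$
\begin{equation}\label{eq:lim}
\lim_{n\to\infty}\psi_1(\lambda(t),t)=\lim_{n\to\infty}\psi_1(\lambda(0),0)=\lim_{n\to\infty}\psi_1(\lambda(1),1),
\end{equation}
where all these limits exist as soon as one of them does.
\end{theorem}
\begin{proof}
By the chain rule and (\ref{eq:stat}), $d\Psi/dt=\partial\psi_1/\partial t$. This equals $\partial\psi/\partial t$, because $\Lambda$ has no explicit dependence on $t$. Theorem \ref{thm:t} with $\p_0=1$ now gives (\ref{eq:total}). The right side of (\ref{eq:total}) is continuous on $[0,1]$, and $|X_kY_k|\le4\rho$ by Cauchy--Schwarz, so integration gives (\ref{eq:eps}). Part (i) follows at once.

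For (ii), apply (C) with $\varphi(a,b)=ab$, or use (V), to get $\nu_k(X_kY_k)/\rho\to0$. The integrand in (\ref{eq:eps}), divided by $\rho$, thus tends to zero for each $t$. It is also uniformly bounded, so dominated convergence applies. Finally, (\ref{eq:lim}) follows from (\ref{eq:eps}).
\end{proof}

No rate of concentration is specified in \cite{Sto25b}. The proof there uses the assumptions in the form that the right side of (\ref{eq:total}) is negligible, and $\epsilon_n\to0$ makes this precise in any scaling. For fixed $s$, $\beta$, and norms, $\kappa\rho$ is bounded and no rate is needed. For fixed $s$, unit norms, and $\beta$ of order $\sqrt n$, part (ii) gives (\ref{eq:lim}) for $\psi_1/\beta$, again without a rate.

The two corollaries concern the function $\psi_S$, defined like $\psi$ but with the terms containing $u^{(4,k)}$ deleted from (\ref{eq:D}). They are stated in \cite{Sto25b} for $\rho=1$.

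\begin{corollary}\label{cor:one}
In the setting of Theorem \ref{thm:stat},
\begin{equation}\label{eq:cor}
\Big|\psi_S(\lambda(1),1)-\big(\psi_S(\lambda(0),0)-\Lambda(\lambda(0))\big)\Big|\le\epsilon_n.
\end{equation}
If $\epsilon_n\to0$ and the limits exist, then
\[
\lim_{n\to\infty}\psi_S(\lambda(1),1)=\lim_{n\to\infty}\big(\psi_S(\lambda(0),0)-\Lambda(\lambda(0))\big).
\]
\end{corollary}
\begin{proof}
The summand $\beta\sqrt{t\rho}\,a_ku^{(4,k)}$ of $F_0$ does not depend on $i_1,i_2,i_3$. It passes unchanged through (\ref{eq:rec}) until it reaches the layer containing $\cU_k$, whose exponent is $\theta=s\m_k\omega(k;p)$. There it is integrated independently of everything else and becomes the constant $\theta\beta^2t\rho a_k^2/2$. Summing over $k$ and multiplying by $\sign(s)/\sqrt n$ gives $\psi=\psi_S+t\Lambda$. Hence $\psi_1=\psi_S-(1-t)\Lambda$, and the left side of (\ref{eq:cor}) is $|\Psi(1)-\Psi(0)|$.
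\end{proof}

\begin{corollary}[modulo-$\m$ frame]
Let $\bar\m(t)\equiv\m$ be constant in $t$, and drop the equations $\partial\psi_1/\partial\m_k=0$ from (\ref{eq:stat}). Then Theorem \ref{thm:stat} and Corollary \ref{cor:one} remain valid. If $\epsilon_n\to0$ and the limits exist, then
\[
\lim_{n\to\infty}\psi_S(\bar\p(1),\bar\q(1),\m,1)\ \ge\ \lim_{n\to\infty}\,\inf_{\m'}\Big(\psi_S(\bar\p(0),\bar\q(0),\m',0)-\Lambda(\bar\p(0),\bar\q(0),\m')\Big).
\]
\end{corollary}
\begin{proof}
The dropped equations served only to remove the terms $\frac{\partial\psi_1}{\partial\m_k}\frac{d\bar\m_k}{dt}$ from the chain rule. These terms now vanish because $d\bar\m_k/dt=0$. The inequality follows from (\ref{eq:cor}), since the infimum is at most the value at $\m'=\m$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

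The derivative formulas of \cite{Sto25a,Sto25b} are cases of the one identity (\ref{eq:main}). Each $\gamma$ measure corresponds to a place where two samples can branch. Its coefficient is the jump of the exponent at that place, and the quantity it averages is the derivative of the shared covariance. The two measures $\gamma_{21}$ and $\gamma_{22}$ both appear for $k=1$ because the sum over $i_3$ creates two branching places between $\cU_1$ and $\cU_2$. Further sums, at any depth, would only add rows to the table in Section \ref{sec:pq}.

The existence of a stationary path and the conditions (V) or (C) are hypotheses of Theorem \ref{thm:stat}, here as in \cite{Sto25b}. Verifying them for a given model is a separate problem. For multi-species spin glasses, concentration estimates of a related kind have recently been proved in \cite{BM26,CCM26}.

\end{document}
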